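# Selecting a solution under many probabilistic constraints via simulation: Sharp bounds on the expected opportunity cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Service systems often have a separate target for each customer class and period. Chen et al. (2023) select among $K$ solutions under $H$ such probabilistic constraints using an expected opportunity cost (EOC) that adds the objective gap to the total constraint violation. We determine how small any adaptive policy can make this cost when $H$ is large. We assume independent pass/fail indicators, unit penalty weights, a common constraint limit $\alpha\le 1/2$, and a budget $T=nK$ with $\log T\le H^{1/4}$. Costs are counted when a feasible solution exists.

For fixed $\alpha$, the minimax EOC has order $H/n^2$ when $1\le n\alpha\le\log H$, and order $H\sqrt{\alpha/(n\log^3H)}$ for larger $n$. When $K,n\to\infty$ and $n$ is at most a small multiple of $\log H$, we obtain the exact constant. A depth-first allocation attains it, and equal allocation is worse by a factor of $27/4$. In contrast, if the prior is independent across performance measures, the optimal Bayesian EOC is $O(\log^{3/2}(HT)/\sqrt n)$. This is sharp over such priors when $n$ and $T$ are polynomially related to $H$. The method also closes a logarithmic gap in the known rate for testing whether a normal mean vector lies in an orthant.

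**KEY WORDS**

Chebyshev polynomials, expected opportunity cost, minimax lower bound, probabilistic constraints, ranking and selection

## 1 | INTRODUCTION

A service provider is rarely judged by one number. An emergency department has a waiting-time target for each triage category, and a call center may have one for each contract and each half hour. A staffing plan must then satisfy many probabilistic constraints, all evaluated by simulation. One replication reports on every constraint, so additional constraints might appear to cost very little.

Chen et al. (2023) formulated this selection problem as a Bayesian optimal computing budget allocation (OCBA) problem. Their opportunity cost is the objective gap of the selected solution plus the sum of its constraint violations. Their prior may correlate solutions, but it is independent across performance measures. They optimize a bound on the rate at which the posterior EOC decays for a fixed instance. That analysis does not give the budget needed to guarantee a specified EOC. The question becomes important with many constraints, because violations too small to detect individually can have a large sum.

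We answer it within their model of independent indicators, using unit weights and a common limit $\alpha$. There are three main results.

1. **The optimal order.** For fixed $\alpha$ and large $H$, guaranteeing an EOC of $\varepsilon\le1$ on every instance with a feasible solution takes
$$\Theta\!\left(\frac{K\alpha H^2}{\varepsilon^2\log^3H}\right)$$
replications, provided $\log(K/\varepsilon)\le H^{1/5}$. Theorem 1 also covers smaller budgets.

2. **The exact constant.** Let $K$ and $n=T/K$ grow, with $n$ at most a small multiple of $\log H$ and $\log K\le H^{1/4}$. The minimax EOC per constraint is then asymptotic to $(4\lambda^2/27)\alpha/n^2$, where $\lambda=0.6627\ldots$ is the Laplace limit constant. Under equal allocation, the best constant is $\lambda^2$ (Theorem 2).

3. **The role of the prior.** For every prior that is independent across performance measures, $O(K\varepsilon^{-2}\log^3(HK/\varepsilon))$ replications suffice for a prior-averaged EOC of $\varepsilon$ (Theorem 3). The lower bound in the first result already holds for a mixture of $K$ such priors. One latent variable shared by the service levels can therefore raise the budget from polylogarithmic to nearly quadratic in $H$.

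Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 develops the bounds and algorithms. Section 5 gives examples and an extension, and Section 6 concludes. The lemmas are proved in the Supporting Information at the end.

## 2 | LITERATURE REVIEW

On the application side, per-period service constraints are standard in simulation-based staffing (Atlason et al., 2008). Hong et al. (2015) and Kim et al. (2026) give procedures with statistical guarantees for probabilistic constraints.

On the methodological side, constrained ranking and selection has mainly been studied through the probability of false selection (Hunter & Pasupathy, 2013; Lee et al., 2012) or through posterior convergence rates (Chen et al., 2023; Yang et al., 2025). Fixed-budget lower bounds for constrained bandits concern the error probability in terms of instance gaps (Faizal & Nair, 2022; Mukherjee & Moharir, 2026). Komiyama et al. (2024) find the order of the prior-averaged EOC without constraints, for a fixed smooth prior. To our knowledge, the optimal dependence on $H$ under a total-violation cost has not been determined.

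The closest technical work is in statistics. Juditsky and Nemirovski (2002) used priors with matching moments to obtain lower bounds for testing positivity. Building on their construction, Blanchard et al. (2018, Theorem 3.6) studied testing whether a normal mean in $\mathbb R^H$ lies in the nonpositive orthant. They placed the Euclidean separation rate between $\sqrt H/\log^{3/2}H$ and $\sqrt H$. Our Lemma 2 is an explicit version of this construction, combined with an expansion for binomial mixtures found in Kania et al. (2025, Lemma 3). The exponent $3/2$ in our lower bound thus has a precedent. The matching upper bound, the treatment of adaptive allocation, and the exact constant are our contributions.

Unbiased estimation of approximating polynomials comes from Lepski et al. (1999) and Cai and Low (2011). Chebyshev polynomials have been used to estimate and test support sizes (Ferreira Pinto & Harms, 2025; Wu & Yang, 2019). Our depth-first allocation resembles the run-based strategies of Berry et al. (1997).

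Finally, Tian et al. (2017) and Vinayak et al. (2019) estimate a population of $H$ probabilities from $n$ trials each. Their optimal Wasserstein error is $1/n$ for $n\lesssim\log H$, and $1/\sqrt{n\log H}$ for larger $n$ up to a power of $H$. Selecting with these estimates would give the same guarantees for the average violation. We obtain the faster rates $1/n^2$ and $1/\sqrt{n\log^3H}$, because selection needs only a one-sided bound on the violation.

## 3 | PROBLEM DESCRIPTION

### 3.1 | A model with many probabilistic constraints

There are $K\ge2$ solutions and $H\ge2$ constraints. An instance is an array $p=(p_{hi})\in[0,1]^{(H+1)\times K}$. The objective of solution $i$ is $p_{0i}$, and smaller values are better. The solution is feasible if $p_{hi}\le\alpha$ for $h=1,\dots,H$, where $0<\alpha\le1/2$.

Replication $j$ of solution $i$ returns indicators $X_{hij}\sim\mathrm{Bernoulli}(p_{hi})$ for $h=0,\dots,H$. Given $p$, all indicators are independent. This is the likelihood underlying Equations (10) and (12) of Chen et al. (2023).

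If a feasible solution exists, let $b$ be a best one. The opportunity cost of selecting $i$ is
$$
OC_i=(p_{0i}-p_{0b})^++V_i,\qquad V_i=\sum_{h=1}^H(p_{hi}-\alpha)^+ .
$$
This is the cost of Chen et al. (2023) with the unit weights used in their experiments. If no solution is feasible, they charge at least 1 regardless of the selection. No policy can avoid that charge, so we set $OC_i=0$ on those instances. In all cases $OC_i\le H+1\le 2H$.

### 3.2 | Minimax and Bayesian formulations

A policy runs at most $T=nK$ replications, where $n$ is a positive integer, and selects a solution $\hat b$. It may be adaptive and randomized. We write $N_i$ for the number of replications of solution $i$ and $\bar p_{hi}$ for the sample means. Define
$$
R^*=\inf_{\text{policies}}\ \sup_p\ \mathbb E_p[OC_{\hat b}],
\qquad
B^*=\sup_{\pi=\pi_0\otimes\cdots\otimes\pi_H}\ \inf_{\text{policies}}\ \mathbb E_\pi[OC_{\hat b}].
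$$
Here $\pi_h$ is an arbitrary, possibly correlated, prior for $(p_{h1},\dots,p_{hK})$, and $\mathbb E_\pi$ averages over the prior and the data. Throughout, $L=\log H$.

**Assumption 1.** $1/H\le\alpha\le1/2$, $\ n\alpha\ge1$, and $\log T\le H^{1/4}$. Also, $H\ge H_0$ for a sufficiently large absolute constant $H_0$.

**Remark 1.** Our lower bounds use discrete priors with atoms at $\alpha$, but they do not depend on these atoms. Move each coordinate by at most $\epsilon$, so that satisfied constraints become strictly satisfied and violated ones remain violated. Each cost changes by at most $(H+2)\epsilon$, and the law of any run changes by at most $T(H+1)\epsilon$ in total variation. We may therefore replace the atoms by narrow continuous densities and add a uniform component of small weight to each $\pi_h$. With arbitrarily small loss, this gives the continuous, bounded, positive densities assumed by Chen et al. (2023).

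## 4 | SOLUTION METHODOLOGY

### 4.1 | Polynomial certificates and indistinguishable solutions

Let $C_d$ be the Chebyshev polynomial of degree $d\ge1$, so that $C_d(\cosh z)=\cosh(dz)$. Put
$$
Q_d(x)=\frac{1+C_d(2x/\alpha-1)}2,\qquad \lambda=\max_{s>0}\frac{s}{\cosh s}=0.6627\ldots
$$
The maximum is attained at $s^*=1.1996\ldots$

**Lemma 1.**

(a) $0\le Q_d\le1$ on $[0,\alpha]$.

(b) For $x\ge0$, we have $(x-\alpha)^+\le\alpha d^{-2}Q_d(x)$. If $d\ge2$, we also have $(x-\alpha)^+\le\lambda^2\alpha(d-1)^{-2}Q_d(x)$.

(c) If $z\in\mathbb C$ is within distance $r$ of $[0,\alpha]$, then $|Q_d(z)|\le(1+2\sqrt{r/\alpha})^{2d}$.

Every feasible solution therefore satisfies $H^{-1}\sum_{h=1}^HQ_d(p_{hi})\le1$, and every solution satisfying this inequality has $V_i\le H\alpha/d^2$. For $d=2$, the inequality reads $\sum_hp_{hi}^2\le\alpha\sum_hp_{hi}$. Informally, of the targets missed in one replication, at most a fraction $\alpha$ should be missed again in the next.

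Write $Q_d(x)=\sum_ka_kx^k$. If $S\sim\mathrm{Bin}(N,x)$ and $N\ge d$, an unbiased estimator of $Q_d(x)$ is
$$
g_{d,N}(S)=\sum_{k=0}^da_k\binom Sk\Big/\binom Nk .
$$

The same polynomials produce infeasible solutions that look feasible. For a distribution $\mu$ on $[0,1]$, let $P_\mu^D$ be the law of $D$ indicators obtained by drawing $x\sim\mu$ and then making $D$ independent $\mathrm{Bernoulli}(x)$ trials.

**Lemma 2.** Let $d\ge1$, $0<v\le\alpha$, and $0<\sinh t\le1$. Put $u=v\sinh^2t$ and $\theta=\cosh^{-2}(dt)$. There are distributions $\mu$ on $[\alpha-v,\alpha]$ and $\nu$ on $[\alpha-v,\alpha]\cup\{\alpha+u\}$, with $\nu(\{\alpha+u\})=\theta$, such that for every $D\ge1$,
$$
\chi^2(P_\nu^D\,\|\,P_\mu^D)\le\frac4\theta\sum_{k=d+1}^{D}\left(\frac{2eDv^2}{k\alpha}\right)^k. \tag{1}
$$
In particular, the two laws coincide when $D\le d$.

We handle adaptive allocation with the following observation. Consider two models in which the output stream of solution $i$ is independent of the other streams, and which differ only in the law of that stream. Suppose the laws of its first $D$ replications are within total variation distance $\Delta$. For any set $A$ of solutions,
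$$
\big|P(\hat b\in A,\ N_i\le D)-P'(\hat b\in A,\ N_i\le D)\big|\le\Delta. \tag{2}
$$
Indeed, the event is determined by those $D$ replications, the other streams, and the policy's randomization.

**Lemma 3.** Take $\mu,\nu,u,\theta$ from Lemma 2 and let $\Delta=\sqrt{H\chi^2(P_\nu^D\|P_\mu^D)/2}$. Draw $I$ uniformly from $\{1,\dots,K\}$. Given $I$, draw the constraint probabilities independently, from $\mu$ for solution $I$ and from $\nu$ for the others. Set all objectives to $1/2$. If a policy always gives more than $D$ replications to at most $J$ solutions, then under this prior
$$
\mathbb E[OC_{\hat b}]\ge uH\left[\theta\left(1-\frac{J+1}K-\Delta\right)-\sqrt{\frac{\log K}{2H}}\right].
$$

### 4.2 | Optimal order of the EOC

Define
$$
y=\Big(\frac{L}{n\alpha}\Big)^{1/4},\qquad \ell=\log(1+y),\qquad m=\min\Big\{n,\frac L\ell\Big\},\qquad w=\sqrt{\frac{\alpha L}n}+\frac Ln=\alpha(y^2+y^4).
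$$
Algorithm 1 uses a polynomial of degree proportional to $m$. Its two threshold terms detect large violations, for which the polynomial estimator is too noisy.

> **ALGORITHM 1** Polynomial screening
>
> 0. **Initialize:** Set $d=\min\{n,\lfloor L/(100\ell)\rfloor\}$, $\delta=\alpha/d^2$, and $M=H^{1/3}$.
> 1. **Simulate:** Run $n$ replications of every solution.
> 2. **Score:** For $h\ge1$, let $\tilde g_{hi}$ be $g_{d,n}(n\bar p_{hi})$ clipped to $[-M,M]$. Set $f_{hi}=\tilde g_{hi}+4M\,\mathbf 1\{\bar p_{hi}>\alpha+2w\}$.
> 3. **Screen:** Retain $i$ if $H^{-1}\sum_{h=1}^Hf_{hi}\le3$ and $\max_{h\ge1}\bar p_{hi}\le\alpha+M\delta/2$.
> 4. **Select:** Return a retained solution with the smallest $\bar p_{0i}$. If none is retained, return any solution.

Under Assumption 1, $y\le L^{1/4}$, so $L/(100\ell)\ge1$. Hence $d\ge1$ and $d\ge m/200$.

**Lemma 4.** Under Assumption 1, with $d$ as in Algorithm 1, if $S\sim\mathrm{Bin}(n,x)$ and $x\le\alpha+4w$, then $\mathbb E[g_{d,n}(S)^2]\le2H^{1/4}$.

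**Lemma 5.** Under Assumption 1, $\delta\ge w/(8L^3)$. Algorithm 1 discards a given feasible solution with probability at most $T^{-4}$. It retains a given solution with $V_i>5H\delta$ with probability at most $T^{-4}$.

**Theorem 1.** There are absolute constants $c,C>0$ such that, under Assumption 1,
$$
c\,\frac{H\alpha}{m^2}\le R^*\le C\,\frac{H\alpha}{m^2}.
$$
Algorithm 1 attains the upper bound. The lower bound holds for the Bayesian EOC under a mixture of $K$ product priors.

*Proof.* **Upper bound.** Fix an instance with a feasible solution. By Lemma 5, except with probability $KT^{-4}$, solution $b$ is retained and every retained solution has $V_i\le5H\delta$. On this event,
$$
OC_{\hat b}\le5H\delta+2\max_i|\bar p_{0i}-p_{0i}|.
$$
The maximal inequality for sub-Gaussian variables gives
$$
\mathbb E_p[OC_{\hat b}]\le5H\delta+\sqrt{2\log(2K)/n}+2HT^{-3}.
$$
Since $\alpha\ge1/n$ and $d\le n$, we have $\delta\ge T^{-3}$. Since $\alpha\ge1/H$, Lemma 5 gives $H\delta\ge\sqrt H/(8L^3\sqrt n)$, which exceeds the middle term for $H\ge H_0$. The EOC is thus at most $8H\delta\le8\cdot200^2H\alpha/m^2$.

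**Lower bound.** Take $D=4n$. Fewer than $K/4$ solutions can receive more than $D$ replications, so Lemma 3 applies to every policy with $J+1=\lceil K/4\rceil\le K/2$.

For a degree $d$ to be chosen, use Lemma 2 with $t=1/(2d)$. Then $\theta\ge3/4$, $u\ge v/(4d^2)$, and Equation (1) gives
$$
\chi^2\le6\sum_{k=d+1}^{4n}\left(\frac{22nv^2}{k\alpha}\right)^k .
$$
Consider three choices.

- If $y\le1$, take $v=\alpha y^2$ and $d=\lceil60L\rceil$. Since $nv^2/\alpha=L$, each base in the sum is at most $22/60<1/e$. Hence $\chi^2\le6H^{-60}$. Since $\ell\le y$, we have $u\ge\alpha\ell^2/(122L)^2$.
- If $y>1$, take $v=\alpha$ and $d=\lceil60L/\ell\rceil$. Each base is at most $22\ell/(60y^4)\le1/(1+y)=e^{-\ell}\le1/2$. Again $\chi^2\le6H^{-60}$ and $u\ge\alpha\ell^2/(122L)^2$.
- For any $y$, take $v=\alpha$ and $d=4n$. Then $\chi^2=0$ and $u\ge\alpha/(8n)^2$.

The better of the two available choices has $u\ge\alpha/(122m)^2$ and $\Delta\le1/10$. Lemma 3 now bounds the Bayesian EOC of every policy below by
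$$
uH\left[\tfrac34\cdot\tfrac25-\sqrt{\log K/(2H)}\right]\ge uH/4. \qquad\square
$$

If $n\alpha\ge L$, then $\ell\asymp y$ and $m\asymp L^{3/4}(n\alpha)^{1/4}$. If $n\alpha\le L$, then $\ell\le y^4$, so $n\alpha\le m\le n$. For fixed $\alpha$, Theorem 1 therefore reads
$$
R^*\asymp
\begin{cases}
H/n^2, & 1\le n\alpha\le\log H,\\[2pt]
H\sqrt{\alpha/(n\log^3H)}, & n\alpha\ge\log H.
\end{cases} \tag{3}
$$
The constants in the second line are absolute.

**Corollary 1.** Fix $\alpha\in(0,1/2]$. For sufficiently large $H$, $0<\varepsilon\le1$, and $\log(K/\varepsilon)\le H^{1/5}$, the smallest budget with $R^*\le\varepsilon$ is $\Theta\big(K\alpha H^2/(\varepsilon^2\log^3H)\big)$.

*Proof.* For large $H$, any $n$ within a fixed constant factor of $\alpha H^2/(\varepsilon^2L^3)$ satisfies Assumption 1 and $n\alpha\ge L$. Apply Equation (3) and use that $R^*$ is nonincreasing in the budget. $\square$

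### 4.3 | Exact constant and a depth-first algorithm

By Theorem 1, adaptive allocation improves on equal allocation by at most a constant factor. We now find that factor when constraints are very numerous relative to replications. In this regime the total violation dominates the objective gap, and $R^*/H$ is the quantity of interest.

> **ALGORITHM 2** Depth-first allocation
>
> 0. **Initialize:** Order the solutions uniformly at random, give each depth 0, and start with the first. Set $\eta=H^{-1/12}$.
> 1. **Simulate:** Run one replication of the current solution $i$. Let $d$ be its number of replications so far.
> 2. **Check:** Compute $G_{i,d}=H^{-1}\sum_{h=1}^Hg_{d,d}\big(\sum_{j\le d}X_{hij}\big)$. If $G_{i,d}\le1+\eta$, set the depth of $i$ to $d$. Otherwise abandon $i$ and move to the next solution.
> 3. **Stop:** If a depth of $3n$ has been reached, or the budget or the list is exhausted, return the earliest solution of greatest depth. Otherwise go to Step 1.

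**Theorem 2.** Let $K,n\to\infty$, with $0<\alpha\le1/2$, $(18/\alpha)^{12n}\le H$, and $\log K\le H^{1/4}$. Then
$$
R^*=\Big(\frac{4\lambda^2}{27}+o(1)\Big)\frac{H\alpha}{n^2},
$$
and Algorithm 2 attains this value. Among policies that give $n$ replications to every solution, the minimax EOC is $(\lambda^2+o(1))H\alpha/n^2$.

*Proof.* **Lower bounds.** Use Lemma 2 with $v=\alpha$, $t=s^*/d$, and $D=d\ge2$. Then $\Delta=0$, $\theta=\cosh^{-2}s^*$ is constant, and $u\theta\ge\lambda^2\alpha/d^2$.

For an arbitrary policy, take $d=\lceil3n/2\rceil$ and $J=\lfloor2K/3\rfloor$. Lemma 3 gives
$$
R^*\ge\Big(\frac13-o(1)\Big)\frac{\lambda^2H\alpha}{(3n/2)^2}.
$$
For equal allocation, take $d=n$ and $J=0$ to obtain $(\lambda^2-o(1))H\alpha/n^2$.

**Upper bounds.** The hypotheses give $n\le L$ and $\alpha\ge H^{-1/12}$. Hence $H\alpha/n^2\to\infty$, and the objective gap, which is at most 1, is negligible.

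Lemma 1(c) and Cauchy's estimate on the unit circle give $|a_k|\le(9/\alpha)^d$. Therefore $|g_{d,d}|\le(18/\alpha)^d\le H^{1/4}$ for $d\le3n$. Generate all output streams in advance, and let $\mathcal E$ be the event that
$$
\Big|G_{i,d}-\frac1H\sum_{h=1}^HQ_d(p_{hi})\Big|\le\eta\quad\text{for all } i \text{ and all } d\le3n .
$$
By Hoeffding's inequality, $P(\mathcal E^c)\le6nK\exp(-H^{1/3}/2)$, so $\mathcal E^c$ contributes $o(1)$ to the EOC.

On $\mathcal E$, Lemma 1 shows that $b$ passes every check, and that a solution passing a check at $d\ge2$ satisfies
$$
V_i\le(1+2\eta)\frac{\lambda^2H\alpha}{(d-1)^2}. \tag{4}
$$
Under equal allocation, selecting a solution with the smallest $G_{i,n}$ therefore attains the claimed value.

For Algorithm 2, condition on streams in $\mathcal E$ and on the relative order of the solutions other than $b$. The position of $b$ remains uniform. If $b$ is selected from every position, the cost is zero. Otherwise, let $j$ be the first position from which it is not selected.

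Consider the run with $b$ in position $j$. Since $b$ is never abandoned, at most $j$ solutions are visited, and the selected solution precedes $b$. Let $z$ be its depth. Every visited solution receives at most $z+1$ replications. Thus either $z=3n$, or the budget is exhausted and $j(z+1)\ge nK$. With $\rho=j/K$, in both cases
$$
z-1\ge(n-2)\min\{3,1/\rho\}.
$$

If $b$ is placed later, the first $j-1$ solutions are treated identically, so the selected depth is still at least $z$. The position of $b$ is at least $j$ with probability $1-\rho+1/K$. By Equation (4), the conditional expectation of $V_{\hat b}$ is at most
$$
(1+2\eta)\frac{\lambda^2H\alpha}{(n-2)^2}\Big(1-\rho+\frac1K\Big)\max\Big\{\frac19,\rho^2\Big\}
\le(1+2\eta)\frac{\lambda^2H\alpha}{(n-2)^2}\Big(\frac4{27}+\frac1K\Big).
$$
The last step uses $1/9<4/27=\max_{0\le\rho\le1}\rho^2(1-\rho)$. $\square$

The constant $4/27$ reflects a trade-off. A solution that looks feasible for $n/\rho$ replications can hide a violation proportional to $\rho^2$. Only a fraction $\rho$ of the solutions can be examined that deeply, so the feasible one is missed with probability about $1-\rho$. The product is largest at $\rho=2/3$.

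### 4.4 | Priors that are independent across performance measures

Under a product prior, the posterior is also a product. A solution with an appreciable posterior probability of being feasible can then have only a few expected violations. This prevents the accumulation responsible for the factor $H$ in Theorem 1.

**Theorem 3.** For all $K,H\ge2$ and $n\ge1$,
$$
B^*\le\frac{10\log^{3/2}(HT)}{\sqrt n}.
$$
Conversely, fix $\alpha\in(0,1/2]$ and $\gamma>1$. There is $c'=c'(\alpha,\gamma)>0$ such that $B^*\ge c'\log^{3/2}(HT)/\sqrt n$ whenever $H$ is sufficiently large, $n\ge H^{1/\gamma}$, and $T\le H^\gamma$.

*Proof.* **Upper bound.** Fix a product prior and allocate equally. Put $\Lambda=\log(HT)>1$ and $s=\sqrt{\Lambda/n}$. Let $U_i$ be the number of constraints violated by solution $i$, and let $\hat U_i=\mathbb E[U_i\mid\text{data}]$. Since the posterior factorizes over $h$,
$$
P(U_i=0\mid\text{data})=\prod_{h=1}^H\big(1-P(p_{hi}>\alpha\mid\text{data})\big)\le e^{-\hat U_i}. \tag{5}
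$$
Retain $i$ if $\hat U_i\le\Lambda$ and $\max_{h\ge1}\bar p_{hi}\le\alpha+s$, and select as in Step 4 of Algorithm 1.

By Equation (5), the probability that some feasible solution has $\hat U_i>\Lambda$ is at most $Ke^{-\Lambda}=1/(Hn)$. By Hoeffding's inequality, the probability that some sample mean has error greater than $s$ is at most $2(H+1)K(HT)^{-2}\le2/(Hn)$. Together, these events contribute at most $6/n$ to the EOC.

Outside them, if a feasible solution exists, then $b$ is retained and $OC_{\hat b}\le2s+2sU_{\hat b}$. Conditioning on the data gives $\mathbb E[U_{\hat b}\mathbf 1\{\hat b\text{ is retained}\}]\le\Lambda$. Hence the EOC is at most $2s(1+\Lambda)+6/n\le10\Lambda^{3/2}/\sqrt n$.

**Lower bound.** Let solution $K$ have objective 1 and constraint probabilities 0. Let every other solution have objective 0. For $i<K$ and $h\ge1$, independently set $p_{hi}=\alpha+u$ with probability $r$ and $p_{hi}=\alpha$ otherwise, where
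$$
u=\sqrt{\frac{\alpha(1-\alpha)L}{8n}},\qquad (K-1)(1-r)^H=n^{-1/4}.
$$
For large $H$ this is a valid product prior, and $Hr\le\log T\le\gamma L$. Fix any policy.

*Case 1: $P(\hat b=K)\ge1/2$.* Let $F_i$ be the event that solution $i<K$ is feasible. For one constraint of solution $i$, the $\chi^2$-divergence of the unconditional law of $4n$ indicators from their law given $F_i$ is
$$
r^2\Big[\Big(1+\frac{u^2}{\alpha(1-\alpha)}\Big)^{4n}-1\Big]\le r^2\sqrt H .
$$
By Pinsker's inequality, the total variation distance over all constraints is at most $\gamma LH^{-1/4}=o(1)$.

At least half of the solutions $i<K$ have $N_i\le4n$. Equation (2) therefore gives
$$
\frac1{K-1}\sum_{i<K}P(\hat b=K\mid F_i)\ge\frac14-o(1).
$$
The $F_i$ are independent, each with probability $n^{-1/4}/(K-1)$. By Bonferroni's inequality,
$$
P\Big(\{\hat b=K\}\cap\bigcup_{i<K}F_i\Big)\ge\Big(\frac14-o(1)\Big)n^{-1/4}-n^{-1/2}\ge\frac{n^{-1/4}}8 .
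$$
The cost on this event is 1. Since $n\ge H^{1/\gamma}$, the EOC exceeds $L^{3/2}/\sqrt n$ for large $H$.

*Case 2: $P(\hat b<K)>1/2$.* Choose $\kappa\in(0,1)$ with $\kappa\log(2e\gamma/\kappa)\le1/(8\gamma)$. Since $Hr/(1-r)\le2\gamma L$ for large $H$,
$$
P\Big(\min_{i<K}U_i\le\kappa L\Big)\le n^{-1/4}\sum_{k\le\kappa L}\frac{(2\gamma L)^k}{k!}\le n^{-1/4}\Big(\frac{2e\gamma}\kappa\Big)^{\kappa L}\le H^{-1/(8\gamma)} .
$$
Thus the EOC is at least $(1/2-o(1))\kappa Lu$, which has order $L^{3/2}/\sqrt n$.

In both cases the claim follows from $\log(HT)\le(1+\gamma)L$. $\square$

## 5 | EXAMPLES AND AN EXTENSION

### 5.1 | Selection by posterior means

Chen et al. (2023) select only among solutions whose posterior means satisfy all constraints. With many nearly tight constraints, this can exclude the optimum under every allocation rule.

**Proposition 1.** Let $\alpha\le1/4$ and compute posterior means from the uniform prior. Let solution 1 have objective 0 and all constraint probabilities equal to $\alpha$. Let every other solution have objective 1. Under any allocation rule, the posterior means of solution 1 satisfy all constraints at termination with probability at most $T(3/4)^H$.

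*Proof.* After $N$ replications, a constraint passes if $(S+1)/(N+2)\le\alpha$, where $S\sim\mathrm{Bin}(N,\alpha)$. This requires $S<N\alpha$ and $N\alpha\ge1-2\alpha\ge1/2$.

If $N\alpha\le1$, passing forces $S=0$ and has probability at most $e^{-1/2}<3/4$. If $N\alpha>1$, then $P(S\ge N\alpha)>1/4$ by Greenberg and Mohri (2014). Use independence over $h$ and a union bound over $1\le N\le T$. $\square$

Every other solution in this example costs at least 1. By Remark 1, the bound persists, with arbitrarily small loss, for a strictly feasible optimum. The rule therefore needs a worst-case budget at least exponential in $H$, whereas Algorithm 1 needs the budget in Corollary 1. This does not contradict the results of Chen et al. (2023), which fix the instance and let $T\to\infty$.

### 5.2 | Dependent indicators

The logarithmic gain in Equation (3) fails if the indicators within a replication may be arbitrarily dependent. Let all $H$ constraint indicators of a replication be identical. Give them probability $\alpha$ for one uniformly chosen solution and $\alpha+u$ for the others, where $u=\sqrt{\alpha/n}/8$. Let all objectives be equal.

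For $4n$ replications, the Kullback–Leibler divergence is at most $4nu^2/(\alpha(1-\alpha))\le1/8$, so Equation (2) holds with $\Delta=1/4$. As in the proof of Lemma 3, every policy misses the feasible solution with probability at least $1/4$. Its worst-case EOC is therefore at least $H\sqrt{\alpha/n}/32$.

### 5.3 | Normal outputs

A limiting form of $Q_d$ gives a test that attains the order of the lower bound of Blanchard et al. (2018, Theorem 3.6).

**Proposition 2.** Let $X\sim\mathcal N(\beta,I_H)$. There is a test of $\beta\in(-\infty,0]^H$ against $\|\beta^+\|_2\ge5000\sqrt H/L^{3/2}$ whose two error probabilities are each at most $3H^{-3/4}$.

*Proof.* Put $A=L^{3/4}/22$, and let $G(z)=\cosh(A\sqrt z)$, an entire function. For real $x$, we have $G(x)\le1$ when $x\le0$, and always $G(x)\ge A^4(x^+)^2/24-1$.

Let $W=Z_1+\mathrm iZ_2$, with $Z_1,Z_2$ independent standard normal variables. Define $g(x)=\mathbb E\,G(x+\mathrm iZ_2)$, which is real. Rotation invariance and the mean value property give $\mathbb E\,g(X_h)=\mathbb E\,G(\beta_h+W)=G(\beta_h)$.

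Since $(\operatorname{Re}\sqrt z)^2=(|z|+\operatorname{Re}z)/2$, whenever $\beta_h\le4\sqrt L$ we have
$$
|G(\beta_h+W)|^2\le\exp\big(4AL^{1/4}+2A\sqrt{|W|}\big)\le\exp\big(L/4+|W|^2/44\big).
$$
The last step uses $4L^{3/4}\sqrt{|W|}\le3L+|W|^2$. Jensen's inequality then gives $\mathbb E\,g(X_h)^2\le2H^{1/4}$.

Reject if $\max_hX_h>2\sqrt L$ or $H^{-1}\sum_hg(X_h)>2$. Under the null, the first event has probability at most $1/H$, and the average has mean at most 1. Under the alternative, if some $\beta_h>4\sqrt L$, the first event fails with probability at most $H^{-2}$. Otherwise the average has mean at least 3, because $\|\beta^+\|_2^2\ge96H/A^4$. In both cases involving the average, its variance is at most $2H^{-3/4}$, and Chebyshev's inequality completes the proof. $\square$

## 6 | CONCLUSION

For independent indicators and a common constraint limit, we have determined the order of the minimax opportunity cost with many probabilistic constraints. When replications are few relative to $\log H$, we have also found its exact constant and an asymptotically optimal allocation. Under Assumption 1, adaptive allocation is worth only a constant factor in the worst case, while the choice of selection rule matters far more. In the Bayesian formulation, arbitrary correlation across solutions leaves the budget polylogarithmic in $H$, but correlation across service levels can make it nearly quadratic.

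These results describe limits of performance. The constants in Theorem 1, including $H_0$, are very large and have not been optimized, and the algorithms have not been tested numerically. Open questions include the exact constant when $n\alpha\gg\log H$, the effect of unequal limits $\alpha_h$, and the optimal rate for weakly dependent indicators.

## SUPPORTING INFORMATION

Two proofs use a standard expansion. Let $P_x^N$ be the law of independent $\mathrm{Bernoulli}(x)$ variables $Y_1,\dots,Y_N$. For $0<x<1$, put $\sigma^2=x(1-x)$. The functions $\phi_A=\prod_{j\in A}\big((Y_j-x)/\sigma\big)$, for $A\subseteq\{1,\dots,N\}$, form an orthonormal basis under $P_x^N$. For $z\in[0,1]$,
$$
\frac{dP_z^N}{dP_x^N}=\prod_{j=1}^N\Big(1+\frac{(z-x)(Y_j-x)}{\sigma^2}\Big)=\sum_A\Big(\frac{z-x}\sigma\Big)^{|A|}\phi_A. \tag{EC.1}
$$

### EC.1.1 | Proof of Lemma 1

Part (a) follows from $|C_d|\le1$ on $[-1,1]$. It also gives (b) for $x\le\alpha$.

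For $x>\alpha$, write $x=\alpha\cosh^2t$ with $t>0$. Then $x-\alpha=\alpha\sinh^2t$ and $Q_d(x)=\cosh^2(dt)$. The first inequality in (b) follows from $\cosh(dt)\ge\sinh(dt)\ge d\sinh t$. The second follows from
$$
\frac{\sinh t}{\cosh(dt)}\le\frac{t\cosh t}{\cosh t\,\cosh((d-1)t)}\le\frac\lambda{d-1}.
$$

For (c), write $\zeta=2z/\alpha-1=\cosh(a+\mathrm i\varphi)$ with $a\ge0$. Since $\zeta$ is within $2r/\alpha$ of $[-1,1]$,
$$
2\cosh a=|\zeta-1|+|\zeta+1|\le2+4r/\alpha .
$$
Thus $\sinh(a/2)\le\sqrt{r/\alpha}$, and so $e^{a/2}\le1+2\sqrt{r/\alpha}$. Finally, $|Q_d(z)|\le(1+\cosh(da))/2\le e^{da}$. $\square$

### EC.1.2 | Proof of Lemma 2

For $j=0,\dots,d$, let
$$
x_j=\alpha-v\sin^2\frac{j\pi}{2d},\qquad l_j=\prod_{k\ne j}\frac{\alpha+u-x_k}{x_j-x_k}.
$$
The nodes decrease from $x_0=\alpha$, so $l_j$ has sign $(-1)^j$ and $l_0\ge1$. Lagrange interpolation gives $q(\alpha+u)=\sum_jl_jq(x_j)$ for every polynomial $q$ of degree at most $d$.

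Taking $q=1$ gives $\sum_jl_j=1$. Taking $q(x)=C_d(1+2(x-\alpha)/v)$, which equals $(-1)^j$ at $x_j$, gives $\sum_j|l_j|=\cosh(2dt)$. Hence $\sum_{j\text{ even}}l_j=\cosh^2(dt)=1/\theta$.

Let $\mu$ put mass $\theta l_j$ at $x_j$ for even $j$. Let $\nu$ put mass $\theta|l_j|$ at $x_j$ for odd $j$, and mass $\theta$ at $\alpha+u$. Both are probability distributions, and their moments agree through order $d$.

Put $e_k=\int(z-\alpha)^k\,(\nu-\mu)(dz)$. Then $e_k=0$ for $k\le d$, and $|e_k|\le2v^k$ because $u\le v$. Since $\mu(\{\alpha\})\ge\theta$, we have $P_\mu^D\ge\theta P_\alpha^D$. Equation (EC.1) with $x=\alpha$ yields
$$
\chi^2(P_\nu^D\|P_\mu^D)\le\frac1\theta\sum_{\omega\in\{0,1\}^D}\frac{(P_\nu^D(\omega)-P_\mu^D(\omega))^2}{P_\alpha^D(\omega)}
=\frac1\theta\sum_{k=d+1}^D\binom Dk\frac{e_k^2}{(\alpha(1-\alpha))^k}.
$$
Equation (1) follows from $\binom Dk\le(eD/k)^k$ and $1-\alpha\ge1/2$. $\square$

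### EC.1.3 | Proof of Lemma 3

Let $P_0$ be the reference model in which every solution draws its constraint probabilities from $\nu$. It differs from the model given $I=i$ only in the stream of solution $i$.

The Kullback–Leibler divergence adds over the $H$ independent constraints and is at most $\chi^2$ for each. By Pinsker's inequality, Equation (2) applies with the stated $\Delta$, so
$$
P(\hat b\ne i\mid I=i)\ge P_0(\hat b\ne i,\ N_i\le D)-\Delta .
$$
On every run, at least $K-J-1$ indices satisfy both $\hat b\ne i$ and $N_i\le D$. Averaging over $i$ gives $P(\hat b\ne I)\ge1-(J+1)/K-\Delta$.

Solution $I$ is feasible. For $i\ne I$, the variable $V_i/u$ is $\mathrm{Bin}(H,\theta)$. Moreover,
$$
OC_{\hat b}\ge uH\theta\,\mathbf 1\{\hat b\ne I\}-\max_{i\ne I}(uH\theta-V_i)^+ .
$$
The last term is the maximum of zero and $K-1$ centered sub-Gaussian variables with variance proxy $u^2H/4$. Its expectation is at most $u\sqrt{H\log K/2}$. Taking expectations proves the lemma. $\square$

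### EC.1.4 | Proof of Lemma 4

By continuity, assume $0<x<1$. The function $g_{d,n}(Y_1+\dots+Y_n)$ is symmetric, so its coefficient on $\phi_A$ depends only on $k=|A|$. Call it $\hat g_k$. Unbiasedness and Equation (EC.1) give
$$
Q_d(z)=\sum_k\binom nk\hat g_k\Big(\frac{z-x}\sigma\Big)^k .
$$
Comparing Taylor coefficients and applying Parseval's identity,
$$
\mathbb E[g_{d,n}(S)^2]=\sum_{k=0}^d\Big(\frac{Q_d^{(k)}(x)}{k!}\Big)^2\frac{\sigma^{2k}}{\binom nk}.
$$
Let $r_k=2\sqrt{xk/n}$. Cauchy's estimate and $\binom nk\ge(n/k)^k$ bound the $k$th term by $4^{-k}\max_{|z-x|\le r_k}|Q_d(z)|^2$. This bound also holds for $k=0$.

Since $x\le\alpha+4w$ and $L/n\le w$, we have $\sqrt{xL/n}\le3w$. The disk $|z-x|\le r_k$ therefore lies within distance $\tau_k^2w$ of $[0,\alpha]$, where
$$
\tau_k=\big(4+6\sqrt{k/L}\big)^{1/2}\in[2,\ 3+k/L].
$$
Using $\sqrt{w/\alpha}\le y+y^2$, $\tau_k\ge2$, and Bernoulli's inequality,
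$$
1+2\tau_k\sqrt{w/\alpha}\le(1+\tau_ky)^2\le(1+y)^{2\tau_k}=e^{2\tau_k\ell}.
$$
Lemma 1(c) and $d\ell\le L/100$ now give $|Q_d(z)|^2\le e^{8d\ell\tau_k}\le H^{0.24}e^{0.08k}$ on the disk. Hence
$$
\mathbb E[g_{d,n}(S)^2]\le H^{0.24}\sum_{k\ge0}(e^{0.08}/4)^k\le2H^{1/4}.\qquad\square
$$

### EC.1.5 | Proof of Lemma 5

Since $d\le L/\ell$, $\ell\ge y/(1+y)$, and $y\le L^{1/4}$,
$$
\frac\delta w\ge\frac1{L^2(1+y)^2(1+y^2)}\ge\frac1{8L^3}.
$$

**Tail bounds.** Let $\bar p$ be the mean of $n$ independent $\mathrm{Bernoulli}(x)$ variables. Stochastic monotonicity and the Chernoff bounds show that both
$$
\sup_{x\le\alpha}P_x(\bar p>\alpha+s)\qquad\text{and}\qquad\sup_{x\ge\alpha+2s}P_x(\bar p\le\alpha+s)
$$
are at most $\exp(-ns^2/(4(\alpha+s)))$. The definition of $w$ gives $nw^2\ge L(\alpha+w)$. For $s=aw$ with $a\ge1$, both probabilities are therefore at most $H^{-a/4}$.

We use two cases. For $s=2w$, the bound is $H^{-1/2}$. For $s=M\delta/2$, we have $a\ge H^{1/3}/(16L^3)\ge1$, and the bound is at most $\xi=\exp(-H^{1/3}/(64L^2))$.

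**Means of the scores.** Clipping changes a number $g$ by at most $g^2/M$. By Lemma 4, whenever $p_{hi}\le\alpha+4w$,
$$
|\mathbb E\,\tilde g_{hi}-Q_d(p_{hi})|\le2H^{-1/12}.
$$
For $H\ge H_0$, this estimate, Lemma 1, and the tail bounds give the following.

- If $p_{hi}\le\alpha$, then $\mathbb Ef_{hi}\le1+2H^{-1/12}+4MH^{-1/2}\le2$.
- If $p_{hi}\le\alpha+4w$, then $\mathbb Ef_{hi}\ge(p_{hi}-\alpha)^+/\delta-1$.
- If $\alpha+4w<p_{hi}<\alpha+M\delta$, then $\mathbb Ef_{hi}\ge-M+4M(1-H^{-1/2})\ge M\ge(p_{hi}-\alpha)/\delta$.

**Error probabilities.** The scores are independent over $h$ and lie in $[-M,5M]$. By Hoeffding's inequality, their average deviates from its mean by at least 1 in a given direction with probability at most $\xi'=\exp(-H^{1/3}/18)$.

A feasible solution has expected average score at most 2, so it is discarded with probability at most $\xi'+H\xi$.

Now suppose $V_i>5H\delta$. If some constraint has $p_{hi}\ge\alpha+M\delta$, the solution is retained with probability at most $\xi$. Otherwise its expected average score is at least $V_i/(H\delta)-1>4$, and it is retained with probability at most $\xi'$.

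Finally, $\xi'+H\xi\le\exp(-4H^{1/4})\le T^{-4}$ for $H\ge H_0$. $\square$
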